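# A short proof of the duality theorems for addictive habit formation in incomplete markets, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Yu's duality theorems for optimal consumption with addictive habit formation in incomplete semimartingale markets. The hypotheses are Yu's: no arbitrage, asymptotic elasticity conditions, a finite primal value, integrability conditions on the habit coefficients, and a subsistence cost that is not replicable. We minimize a truncated dual functional over one convex cone and obtain feasible consumption from its first-order conditions. No minimax theorem, bipolar theorem or uniform integrability argument is used. One published assertion, that every supergradient of the primal value function lies in the open dual cone, is false under these hypotheses. We give a counterexample and prove the assertion under a necessary and sufficient condition, which holds for bounded habit coefficients. All the other assertions are proved without additional assumptions.

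## 1. Introduction

An investor with a habit judges present consumption against past consumption. In the linear model she maximizes $\mathbb E\int_0^T U(t,c_t-Z(c)_t)\,dt$, where the standard of living $Z(c)$ solves
$$dZ(c)_t=(\delta_tc_t-\alpha_tZ(c)_t)\,dt,\qquad Z(c)_0=z.$$
The habit is addictive if she must keep $c\ge Z(c)$. Constantinides [2] used such preferences to address the equity premium puzzle. For complete markets, see Detemple and Zapatero [5], Schroder and Skiadas [16], and Englezos and Karatzas [7].

Yu [17] treated general incomplete semimartingale markets. Following [16], he takes the excess $c-Z(c)$ as the control. The initial habit then acts as a random endowment, which leads to a dual problem in two variables, as in Hugonnier and Kramkov [9]. His Theorem 4.1 gives conjugacy of the value functions and existence of dual optimizers. His Theorem 4.2 adds primal existence, the optimality relations and differentiability of the dual value function.

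The proof in [17] adapts the scheme of Kramkov and Schachermayer [12] in eighteen lemmas. It uses two bipolar relations, uniform integrability obtained by subsequence splitting, a minimax theorem for convexly compact sets, and an auxiliary dual problem in one variable.

The shortest alternative we know is that of Mostovyi [13, 14], who allows more general utilities and random endowments. It also proves uniform integrability by contradiction, applies the minimax theorem after a change of numéraire, and reduces the problem with endowment to problems in one variable. It assumes that the dual value is finite, which Yu's first theorem does not. It does not address differentiability in two dual variables.

Our argument has three parts.

1. One pointwise inequality, (5.2), makes the dual functional lower semicontinuous by Fatou's lemma alone.
2. We minimize over the dual process and its two parameters together. These range over a cone, so a minimizer can be increased by a pricing density or scaled down. The two variations produce a feasible consumption with no duality gap. For truncated conjugates this gives the first theorem, and without truncation it gives the primal optimizer.
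3. The superhedging price is additive at any consumption plan that cannot be increased. This gives differentiability of the dual value function and locates the supergradients.

The third part also shows that **one assertion of [17, Theorem 4.2] is false as printed**. It is the inclusion of the superdifferential in the open dual cone, formula (4.7) there. We prove that the inclusion holds exactly when a condition (C) holds. We also show that (C) holds for bounded $\delta$ and can fail under Yu's hypotheses. No other assertion of the two theorems needs (C).

Several ingredients are borrowed. The reduction in Section 3 and the dual problem are those of [16, 17]. Recovering the primal optimizer by varying a dual minimizer goes back at least to Karatzas, Lehoczky, Shreve and Xu [10]. The closest precedent in method is Bouchard, Touzi and Zeghal [1], who vary a joint minimizer over a multiplier and a dual variable and also approximate the conjugate function. Our truncation appears in [12], together with the minimax theorem. As in [14], we allow dual parameters on the boundary of the cone.

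Section 2 describes the model and Section 3 removes the path dependence. Section 4 states the results, which are proved in Section 5. No result of [17] is used.

## 2. Market model

### 2.1. The financial market

Fix a finite horizon $T$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P)$ satisfying the usual conditions, with $\mathcal F=\mathcal F_T$. The bond has price one and the stock prices form a $d$-dimensional semimartingale $S$. A predictable $S$-integrable process $H$ is *admissible* if the integral $H\cdot S$, which starts at zero, is bounded below by a constant.

### 2.2. Consumption and habit formation

Let $\alpha,\delta$ be nonnegative optional processes with $\int_0^T(\alpha_t+\delta_t)\,dt<\infty$ a.s. This is the setting of [17], which assumes $\int_0^t(\delta-\alpha)\,ds<\infty$ and uses $e^{-\int_0^t\alpha\,ds}>0$ throughout. Put
$$w_t=e^{\int_0^t(\delta_s-\alpha_s)ds},\qquad \tilde w_t=e^{-\int_0^t\alpha_sds},\qquad \mathcal E=\int_0^Tw_t\,dt.$$
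Note that $0<\tilde w\le1$. Given an initial habit $z\ge0$, a nonnegative optional consumption rate $c$ has standard of living
$$Z(c)_t=\tilde w_t\Big(z+\int_0^t\frac{\delta_sc_s}{\tilde w_s}\,ds\Big).\tag{2.1}$$

We call $c$ *$(x,z)$-financeable*, and write $c\in\mathcal A(x,z)$, if $c\ge Z(c)$ and some admissible $H$ satisfies
$$x+(H\cdot S)_t\ge\int_0^tc_s\,ds,\qquad t\le T.$$
Rates that agree $dt\times d\mathbb P$-a.e. are identified. If $c\ge Z(c)$ holds a.e., the version $c\vee Z(c)$ satisfies it at all times.

### 2.3. Absence of arbitrage

Let $\mathcal M$ be the set of probabilities $\mathbb Q\sim\mathbb P$ under which $H\cdot S$ is a local martingale for every admissible $H$. We assume throughout that
$$\mathcal M\neq\varnothing.\tag{2.2}$$
The density process of $\mathbb Q$ is denoted by $Y^{\mathbb Q}$. Like [17], we rely on the optional decomposition theorem of Kramkov [11]. For prices that are not locally bounded, see Föllmer and Kabanov [8] and Delbaen and Schachermayer [4].

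**Theorem 2.1 (Optional decomposition).** *Let $N\ge0$ be càdlàg. Suppose that, for every $\mathbb Q\in\mathcal M$, $N$ is a $\mathbb Q$-supermartingale with $\mathbb E^{\mathbb Q}[N_0]\le x$. Then $x+H\cdot S\ge N$ for some admissible $H$.*

The theorem is often stated for trivial $\mathcal F_0$. To reduce to that case, add an initial time interval on which the filtration is trivial, there are no gains from trade, and $N=x$.

### 2.4. The utility function

The function $U:[0,T]\times(0,\infty)\to\mathbb R$ is continuous in $t$. In $x$ it is strictly increasing, strictly concave and continuously differentiable, with $U'(t,0+)=\infty$ and $U'(t,\infty)=0$. We set $U(t,0)=U(t,0+)$. Let $I(t,\cdot)$ be the inverse of $U'(t,\cdot)$, with $I(t,0)=\infty$, and let
$$V(t,y)=\sup_{x>0}\{U(t,x)-xy\},\qquad y\ge0.$$
The function $V(t,\cdot)$ is strictly convex, with derivative $-I(t,\cdot)$.

The conditions of [17] at zero and at infinity are
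$$\limsup_{x\downarrow0}\,\sup_t\frac{xU'(t,x)}{|U(t,x)|}<\infty,\qquad \lim_{x\downarrow0}\,\sup_tU(t,x)<0,\tag{2.3}$$
$$\limsup_{x\to\infty}\,\sup_t\frac{xU'(t,x)}{U(t,x)}<1,\qquad \lim_{x\to\infty}\,\inf_tU(t,x)>0.\tag{2.4}$$
We use them only through the following familiar bounds; compare [12, Lemma 6.3].

**Lemma 2.1.**

(i) *Under (2.3), for each $\lambda>0$ there is $C$ such that $U^-(t,\lambda x)\le C(1+U^-(t,x))$ for all $t$ and all $x>0$.*

(ii) *Under (2.4), there is $C$ such that $V(t,y/2)\le C(1+V^+(t,y))$ for all $t$ and all $y\ge0$.*

*Proof.* (i) We may assume $\lambda<1$. Choose $x_0,k>0$ such that $U<0$ and $xU'\le-kU$ for $x\le x_0$. Then $-x^kU(t,x)$ is nondecreasing on $(0,x_0]$, so
$$U^-(t,\lambda x)\le\lambda^{-k}U^-(t,x\wedge x_0).$$
This suffices, because $U(\cdot,x_0)$ is bounded.

(ii) Choose $x_1>0$ and $\gamma\in(0,1)$ such that $U>0$ and $xU'\le\gamma U$ for $x\ge x_1$. Then $x^{-\gamma}U(t,x)$ is nonincreasing on $[x_1,\infty)$. Hence $U(t,\lambda x)\le\lambda^\gamma U(t,x\vee x_1)$ for $\lambda\ge1$ and $x>0$. Taking $\lambda^{1-\gamma}=2$ gives
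$$V(t,y/2)=\sup_{x>0}\{U(t,\lambda x)-\lambda^\gamma xy\}\le\lambda^\gamma\max\{V(t,y),U(t,x_1)\}.\qquad\square$$

## 3. Characterization of financeable consumption processes

### 3.1. Functional set up

Let $\overline{\mathbb P}=dt\times d\mathbb P$ on the optional $\sigma$-field. Let $\mathbb L^0_+$ be the set of finite nonnegative optional processes, modulo $\overline{\mathbb P}$-null sets. We suppress the time variable in expressions such as $U(g)$ and write
$$\langle g,h\rangle=\int gh\,d\overline{\mathbb P},\qquad \mathbb U(g)=\int U(g)\,d\overline{\mathbb P}.$$
By convention $\mathbb U(g)=-\infty$ if $U^-(g)$ is not integrable. Put
$$p^{\mathbb Q}=\mathbb E^{\mathbb Q}[\mathcal E],\qquad \underline p=\inf_{\mathbb Q\in\mathcal M}p^{\mathbb Q},\qquad \bar p=\sup_{\mathbb Q\in\mathcal M}p^{\mathbb Q}.$$
The next assumption is in force from now on.

**Assumption 3.1.** We have $\bar p<\infty$, and $\mathbb U(\bar x\tilde w)>-\infty$ for some $\bar x>0$.

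Let $c$ be optional with $c\ge-Kw$ for some constant $K\ge0$. Its superhedging price and price process are
$$\pi(c)=\sup_{\mathbb Q\in\mathcal M}\mathbb E^{\mathbb Q}\Big[\int_0^Tc_s\,ds\Big],\qquad \Pi_t(c)=\operatorname*{ess\,sup}_{\mathbb Q\in\mathcal M}\mathbb E^{\mathbb Q}\Big[\int_0^Tc_s\,ds\,\Big|\,\mathcal F_t\Big].$$
For $c\ge0$ the next lemma is classical [6, 11]. We include the usual argument because the main results also involve negative $z$, and hence rates of either sign.

**Lemma 3.1.** *Suppose $c\ge-Kw$ and $\pi(c)\le x<\infty$. Then $\Pi(c)$ has a càdlàg version, and there is a process $X=x+H\cdot S\ge\Pi(c)$, such that for every $\mathbb Q\in\mathcal M$:*

(i) *$\Pi(c)$ is a $\mathbb Q$-supermartingale with $\mathbb E^{\mathbb Q}[\Pi_0(c)]\le\pi(c)$;*

(ii) *$X$ is both a local martingale and a supermartingale under $\mathbb Q$.*

*Proof.* Write $\Pi=\Pi(c)$ and $f=\int_0^Tc_s\,ds$. The variable $f$ is integrable under every measure in $\mathcal M$. The set $\mathcal M$ is stable under pasting: if $\mathbb Q,\mathbb Q'\in\mathcal M$ and $B\in\mathcal F_t$, then
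$$\mathbf 1_{B^c}Y^{\mathbb Q}_T+\mathbf 1_BY^{\mathbb Q}_tY^{\mathbb Q'}_T/Y^{\mathbb Q'}_t$$
is the density of a measure in $\mathcal M$. So, given $\mathbb Q$ and $t$, there are $\mathbb Q_k\in\mathcal M$ that equal $\mathbb Q$ on $\mathcal F_t$ and satisfy $\mathbb E^{\mathbb Q_k}[f|\mathcal F_t]\uparrow\Pi_t$. Monotone convergence gives $\mathbb E^{\mathbb Q}[\Pi_t]\le\pi(c)$ and $\mathbb E^{\mathbb Q}[\Pi_t|\mathcal F_s]\le\Pi_s$ for $s\le t$.

As for any supermartingale, the right limits along the rationals satisfy $\Pi_{t+}\le\Pi_t$ a.s. They also dominate each right-continuous martingale $\mathbb E^{\mathbb Q'}[f|\mathcal F_t]$, so they form a càdlàg version of $\Pi$. This proves (i).

Theorem 2.1 gives $\bar X=\bar p+\bar H\cdot S\ge\Pi(w)$ with $\bar H$ admissible. Applied next to $\Pi+K\bar X\ge0$, it gives an admissible $H'$ with
$$x+K\bar p+H'\cdot S\ge\Pi+K\bar X.$$
Take $H=H'-K\bar H$. Then $X\ge\Pi$ is a $\mathbb Q$-local martingale. It dominates the martingale $\mathbb E^{\mathbb Q}[f|\mathcal F_t]$, so it is a supermartingale. $\square$

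In particular, a nonnegative rate $c\ge Z(c)$ is $(x,z)$-financeable if and only if $\pi(c)\le x$. Necessity holds because admissible gains are supermartingales under each $\mathbb Q\in\mathcal M$. Sufficiency holds because $X_t\ge\Pi_t(c)\ge\int_0^tc_s\,ds$.

### 3.2. Path-dependence reduction

For $g\in\mathbb L^0_+$ define
$$(Lg)_t=g_t+w_t\int_0^t\frac{\delta_sg_s}{w_s}\,ds.$$
For $z\ge0$ and $c,g\in\mathbb L^0_+$ we have
$$c-Z(c)=g\quad\Longleftrightarrow\quad c=zw+Lg.\tag{3.1}$$
Indeed, each side says that $\zeta=c-g$ has a version that is locally absolutely continuous on $[0,T)$, starts at $z$, and solves
$$\zeta'=\delta c-\alpha\zeta=\delta g+(\delta-\alpha)\zeta.$$
Since $\tilde w_s/w_s=e^{-\int_0^s\delta_v\,dv}$, integration also gives $L\tilde w=w$.

For $\mathbb Q\in\mathcal M$ let $\Gamma^{\mathbb Q}$ be the optional process
$$\Gamma^{\mathbb Q}_t=Y^{\mathbb Q}_t+\frac{\delta_t}{w_t}\,\mathbb E\Big[\int_t^Tw_sY^{\mathbb Q}_s\,ds\,\Big|\,\mathcal F_t\Big].$$
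It is strictly positive, and it is finite because $\langle w,Y^{\mathbb Q}\rangle=p^{\mathbb Q}<\infty$. Tonelli's theorem and conditioning give
$$\mathbb E^{\mathbb Q}\Big[\int_0^T(Lg)_t\,dt\Big]=\langle Lg,Y^{\mathbb Q}\rangle=\langle g,\Gamma^{\mathbb Q}\rangle.\tag{3.2}$$
In particular $\langle\tilde w,\Gamma^{\mathbb Q}\rangle=p^{\mathbb Q}$.

### 3.3. Embedding into a time-separable problem

For $(x,z)\in\mathbb R^2$ put
$$\begin{aligned}\widetilde{\mathcal A}(x,z)&=\{g\in\mathbb L^0_+:\langle g,\Gamma^{\mathbb Q}\rangle\le x-zp^{\mathbb Q}\text{ for all }\mathbb Q\in\mathcal M\}\\&=\{g\in\mathbb L^0_+:\pi(zw+Lg)\le x\}.\end{aligned}$$
This set is nonempty exactly when it contains $0$. That happens exactly when $(x,z)$ lies in the closure $\operatorname{cl}\mathcal H$ of the open cone
$$\mathcal H=\{(x,z):x>\bar pz,\ x>\underline pz\}.$$
Let $\mathcal H_+=\{(x,z)\in\mathcal H:z\ge0\}$, the set denoted by $\overline{\mathcal H}$ in [17]. The original and the auxiliary primal problems are
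$$u(x,z)=\sup_{c\in\mathcal A(x,z)}\mathbb U(c-Z(c)),\qquad(x,z)\in\mathcal H_+,\tag{3.3}$$
$$\tilde u(x,z)=\sup_{g\in\widetilde{\mathcal A}(x,z)}\mathbb U(g),\qquad(x,z)\in\mathcal H.\tag{3.4}$$
A rate with finite price is finite a.e. So (3.1) and the budget criterion after Lemma 3.1 give the following.

**Proposition 3.1.** *For $(x,z)\in\mathcal H_+$, the map $c\mapsto c-Z(c)$ is a bijection from $\mathcal A(x,z)$ onto $\widetilde{\mathcal A}(x,z)$, with inverse $g\mapsto zw+Lg$. Hence $u=\tilde u$ on $\mathcal H_+$.*

## 4. The dual problem and main results

**Assumption 4.1.** The expectation $\mathbb E^{\mathbb Q}[\mathcal E]$ is not constant over $\mathcal M$; that is, $\underline p<\bar p$.

We write $a=(x,z)$, $b=(y,r)$ and $[a,b]=xy-zr$. The cone $\operatorname{cl}\mathcal H$ is generated by
$$a_+=(\bar p,1),\qquad a_-=(-\underline p,-1).$$
The interior of its dual cone is
$$\mathcal R=\{b:[a_+,b]>0,\ [a_-,b]>0\}=\{(y,r):y>0,\ \underline py<r<\bar py\}.$$
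For every $b\in\mathbb R^2$ define
$$\widetilde{\mathcal Y}(b)=\{\Gamma\in\mathbb L^0_+:\langle g,\Gamma\rangle\le[a,b]\text{ for all }a\in\mathcal H,\ g\in\widetilde{\mathcal A}(a)\}.$$
The dual problem is
$$\tilde v(b)=\inf_{\Gamma\in\widetilde{\mathcal Y}(b)}\mathbb V(\Gamma),\qquad \mathbb V(\Gamma)=\int V(\Gamma)\,d\overline{\mathbb P},\tag{4.1}$$
with $\inf\varnothing=\infty$. On $\mathcal R$ this is the dual problem of [17]. Supergradients are taken with respect to the same pairing:
$$\partial\tilde u(a)=\{b\in\mathbb R^2:\tilde u(a')\le\tilde u(a)+[a'-a,b]\text{ for all }a'\in\mathcal H\}.$$

**Theorem 4.1.** *Assume (2.2), (2.3) and Assumptions 3.1 and 4.1. Suppose that $\tilde u(a)<\infty$ for some $a\in\mathcal H$.*

(i) *The function $\tilde u$ is finite on $\mathcal H$, and $\tilde v>-\infty$ everywhere. For each $b\in\mathcal R$ we have $\tilde v(sb)<\infty$ for all large $s$. Moreover,*
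$$\tilde u(a)=\inf_{b\in\mathcal R}\{\tilde v(b)+[a,b]\},\qquad a\in\mathcal H,\tag{4.2}$$
$$\tilde v(b)=\sup_{a\in\mathcal H}\{\tilde u(a)-[a,b]\},\qquad b\in\mathbb R^2.\tag{4.3}$$

(ii) *Whenever $\tilde v(b)<\infty$, problem (4.1) has a unique solution $\Gamma^*(b)$.*

**Theorem 4.2.** *Assume (2.4) in addition to the hypotheses of Theorem 4.1.*

(i) *The function $\tilde v$ is finite and continuously differentiable on $\mathcal R$.*

(ii) *For each $a\in\mathcal H$, problem (3.4) has a unique solution $g^*(a)$. It has a version that is strictly positive at all times.*

(iii) *For each $a\in\mathcal H$, the set $\partial\tilde u(a)$ is nonempty. Every $b=(y,r)$ in it satisfies $\underline py<r\le\bar py$ and $\tilde v(b)<\infty$. For suitable versions, and all $t\in[0,T]$,*
$$\Gamma^*_t(b)=U'(t,g^*_t(a))>0,\qquad g^*_t(a)=I(t,\Gamma^*_t(b)),\qquad\langle g^*(a),\Gamma^*(b)\rangle=[a,b].\tag{4.4}$$
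*The inclusion $\partial\tilde u(a)\subset\mathcal R$ holds for all $a\in\mathcal H$ if and only if*
$$\widetilde{\mathcal A}(\bar p,1)\neq\{0\}.\tag{C}$$

(iv) *For each $a=(x,z)\in\mathcal H_+$, problem (3.3) has the unique solution $c^*=zw+Lg^*(a)$, and $c^*-Z(c^*)=g^*(a)$.*

Condition (C) says that the least capital that finances subsistence also finances some nonzero excess consumption. In [17] the inclusion is asserted without (C). The next result shows that the condition is needed.

**Proposition 4.1.**

(i) *Under (2.2) and Assumptions 3.1 and 4.1, condition (C) holds if $w$ is bounded by a constant. In particular, it holds if $\delta$ is bounded by a constant.*

(ii) *There is a model that satisfies all the hypotheses of Theorem 4.2 and in which (C) fails.*

**Remark.** The proof of [17, Lemma 5.1] claims that $\widetilde{\mathcal A}(a)$ has a nonzero element for $a\in\operatorname{cl}\mathcal H$. In the model of part (ii) this fails at $a_+$. In that model $\tilde u$ is also not strictly concave, by (5.7) below. Differentiability of $\tilde v$ is deduced from strict concavity in [17], so it needs a different argument, which Lemma 5.4 supplies.

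## 5. Proofs of main results

### 5.1. The proof of Theorem 4.1

Let
$$\mathcal D=\{(b,\Gamma):b\in\mathbb R^2,\ \Gamma\in\widetilde{\mathcal Y}(b)\}.$$
By the definitions, $\mathcal D$ is a convex cone. It contains $((1,p^{\mathbb Q}),\Gamma^{\mathbb Q})$ for $\mathbb Q\in\mathcal M$, and $(b,0)$ for $b\in\operatorname{cl}\mathcal R$. Every $(b,\Gamma)\in\mathcal D$ satisfies
$$\langle g,\Gamma\rangle\le[a,b]\qquad\text{for all }a\in\mathbb R^2,\ g\in\widetilde{\mathcal A}(a).\tag{5.1}$$
To see this, replace $a$ by $a+(s,0)\in\mathcal H$ and let $s\downarrow0$. Taking $g=0$ and $a=a_\pm$ shows that $b\in\operatorname{cl}\mathcal R$. Taking $g=\tilde w$ and $a=(0,-1)$ shows that $\langle\tilde w,\Gamma\rangle\le r$.

For integers $n\ge1$ put
$$V_n(t,y)=\sup_{0<x\le n}\{U(t,x)-xy\},\qquad I_n=I\wedge n,$$
and set $V_\infty=V$, $I_\infty=I$. Each $V_n(t,\cdot)$ is convex, nonincreasing and lower semicontinuous on $[0,\infty)$, with derivative $-I_n(t,\cdot)$. Wherever $I_n$ is finite, $V_n=U(I_n)-yI_n$. For finite $n$ we have $V_n\le\max_tU(t,n)$, and $V_n\uparrow V$.

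For $0<\varepsilon\le1$, the point $\varepsilon\tilde w$ is allowed in each of these suprema. Hence
$$V_n(\Gamma)+\varepsilon\tilde w\Gamma\ \ge\ U(\varepsilon\tilde w),\qquad 1\le n\le\infty.\tag{5.2}$$
The right side is bounded above, and it is integrable by Assumption 3.1 and Lemma 2.1(i). So $\mathbb V_n(\Gamma)=\int V_n(\Gamma)\,d\overline{\mathbb P}$ is well defined for $(b,\Gamma)\in\mathcal D$, and
$$\mathbb V_n(\Gamma)\ge\mathbb U(\varepsilon\tilde w)-\varepsilon r>-\infty.\tag{5.3}$$

We use the following lemma of Delbaen and Schachermayer [3, Lemma A1.1]. Given nonnegative measurable functions $f_k$ on a finite measure space, there are $f_k'\in\operatorname{conv}(f_k,f_{k+1},\dots)$ that converge a.e. to a $[0,\infty]$-valued limit.

**Lemma 5.1.** *If $(b_k,\Gamma_k)\in\mathcal D$ and $b_k\to b$, there is $\Gamma\in\widetilde{\mathcal Y}(b)$ such that*
$$\mathbb V_n(\Gamma)\le\limsup_k\mathbb V_n(\Gamma_k)\qquad\text{for all }n\le\infty.$$

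*Proof.* Take convex combinations $(b'_k,\Gamma'_k)\in\mathcal D$ of the terms with index at least $k$, such that $\Gamma'_k\to\Gamma$ a.e. Then $b_k'\to b$, and Fatou's lemma gives (5.1) for $(b,\Gamma)$. In particular $\langle\tilde w,\Gamma\rangle\le r$, so $\Gamma$ is finite a.e. and belongs to $\widetilde{\mathcal Y}(b)$.

By (5.2), Fatou's lemma also applies to $V_n(\Gamma'_k)+\varepsilon\tilde w\Gamma'_k$. Together with convexity it gives
$$\mathbb V_n(\Gamma)\le\liminf_k\big\{\mathbb V_n(\Gamma'_k)+\varepsilon\langle\tilde w,\Gamma'_k\rangle\big\}\le\limsup_k\mathbb V_n(\Gamma_k)+\varepsilon r.$$
Let $\varepsilon\downarrow0$. $\square$

For $a\in\mathbb R^2$ and $n\le\infty$, define on $\mathcal D$
$$F_n^a(b,\Gamma)=\mathbb V_n(\Gamma)+[a,b].$$

**Lemma 5.2.** *Suppose that $(b,\Gamma)$ minimizes $F^a_n$ over $\mathcal D$ and that $\mathbb V_n(\Gamma/2)<\infty$. Then $g=I_n(\Gamma)$ satisfies*
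$$g\in\widetilde{\mathcal A}(a),\qquad\langle g,\Gamma\rangle=[a,b],\qquad\mathbb U(g)=F_n^a(b,\Gamma).$$

*Proof.* By (5.3) and monotonicity, $V_n(\Gamma)$ and $V_n(\Gamma/2)$ are integrable. Comparing the minimizer with $(b,\Gamma)+s((1,p^{\mathbb Q}),\Gamma^{\mathbb Q})$, for $s>0$, gives
$$\int\frac{V_n(\Gamma)-V_n(\Gamma+s\Gamma^{\mathbb Q})}{s}\,d\overline{\mathbb P}\le x-zp^{\mathbb Q}.$$
The integrand is nonnegative and, by convexity, increases to $g\Gamma^{\mathbb Q}$ as $s\downarrow0$. Thus $\langle g,\Gamma^{\mathbb Q}\rangle\le x-zp^{\mathbb Q}$ for every $\mathbb Q\in\mathcal M$. Since $\Gamma^{\mathbb Q}>0$, the process $g$ is finite a.e., and so $g\in\widetilde{\mathcal A}(a)$.

Comparing with $(1-s)(b,\Gamma)$, for $0<s\le1/2$, gives
$$\int\frac{V_n((1-s)\Gamma)-V_n(\Gamma)}{s}\,d\overline{\mathbb P}\ge[a,b].$$
This integrand is integrable for $s=1/2$ and decreases to $g\Gamma$ as $s\downarrow0$. Hence $\langle g,\Gamma\rangle\ge[a,b]$, and (5.1) gives equality. Integrating $U(g)=V_n(\Gamma)+g\Gamma$ gives the last claim. $\square$

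*Proof of Theorem 4.1.* **Step 1: finiteness and weak duality.** Fix $a=(x,z)\in\mathcal H$ and choose $\varepsilon\in(0,1]$ with $a_\varepsilon=(x,z+\varepsilon)\in\mathcal H$. Then $\varepsilon\tilde w\in\widetilde{\mathcal A}(a)$, so $\tilde u(a)>-\infty$. Thus $\tilde u$ is a concave $(-\infty,\infty]$-valued function on an open convex set. It is finite at one point, and therefore at every point.

By (5.3), $\tilde v>-\infty$. The inequality $U(g)\le V(\Gamma)+g\Gamma$ shows that $\tilde u(a)\le F^a_\infty$ on $\mathcal D$.

**Step 2: there is no duality gap.** Let $\kappa>0$ be the distance from $a_\varepsilon$ to the complement of $\mathcal H$. Then $[a_\varepsilon,b]\ge\kappa|b|$ on $\operatorname{cl}\mathcal R$, and (5.3) gives
$$F^a_n(b,\Gamma)\ge\mathbb U(\varepsilon\tilde w)+\kappa|b|,\qquad(b,\Gamma)\in\mathcal D,\ n\le\infty.\tag{5.4}$$

Let $n$ be finite, so that $F_n^a$ is finite on $\mathcal D$. By (5.4), the first components of a minimizing sequence have a convergent subsequence. Lemma 5.1 then yields a minimizer $(b_n,\Gamma_n)$. Since $V_n$ is bounded above, Lemma 5.2 applies. It follows that
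$$F^a_m(b_n,\Gamma_n)\le F^a_n(b_n,\Gamma_n)\le\tilde u(a),\qquad m\le n<\infty.$$

By (5.4) again, $(b_n)$ has a convergent subsequence. Lemma 5.1 gives $(b,\Gamma)\in\mathcal D$ with $F_m^a(b,\Gamma)\le\tilde u(a)$ for every finite $m$. Monotone convergence extends this to $m=\infty$. Together with Step 1, this proves
$$\tilde u(a)=\min_{b\in\mathbb R^2}\{\tilde v(b)+[a,b]\},\qquad a\in\mathcal H.\tag{5.5}$$

**Step 3: formula (4.2).** Let $b_0\in\operatorname{cl}\mathcal R$ attain the minimum in (5.5). Since $(b',0)\in\mathcal D$ for $b'\in\mathcal R$,
$$\tilde v(b_0+b')\le\tilde v(b_0)<\infty,\qquad b'\in\mathcal R.\tag{5.6}$$
The points $b_0+b'$ lie in $\mathcal R$, and letting $b'\to0$ gives (4.2). If $b\in\mathcal R$, then $sb-b_0\in\mathcal R$ for all large $s$. For these $s$, (5.6) gives $\tilde v(sb)<\infty$.

**Step 4: dual existence and formula (4.3).** Apply Lemma 5.1 to nearly optimal elements $\Gamma_k\in\widetilde{\mathcal Y}(b_k)$. This shows that the convex function $\tilde v$ is lower semicontinuous on $\mathbb R^2$. With $b_k\equiv b$, it shows that (4.1) is attained when finite. Strict convexity of $V$ gives uniqueness.

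Put $\hat u(a)=\inf_b\{\tilde v(b)+[a,b]\}$ for $a\in\mathbb R^2$. A proper lower semicontinuous convex function equals its biconjugate [15, Theorem 12.2], so
$$\tilde v(b)=\sup_{a\in\mathbb R^2}\{\hat u(a)-[a,b]\}.$$
If $a\notin\operatorname{cl}\mathcal H$, then $[a,\cdot]$ is unbounded below on $\mathcal R$, and (5.6) gives $\hat u(a)=-\infty$. If $a\in\operatorname{cl}\mathcal H$ and $s>0$, then $a+(s,0)\in\mathcal H$. Moreover $\hat u(a)\le\hat u(a+(s,0))$, because $y\ge0$ wherever $\tilde v$ is finite. Letting $s\downarrow0$, we see that the supremum may be restricted to $\mathcal H$. There $\hat u=\tilde u$ by (5.5), which proves (4.3). $\square$

### 5.2. The proof of Theorem 4.2

Call $g\in\widetilde{\mathcal A}(a)$ *maximal* if the only $h\in\mathbb L^0_+$ with $g+h\in\widetilde{\mathcal A}(a)$ is $h=0$.

**Lemma 5.3.** *Assume the hypotheses of Theorem 4.2. Let $a\in\mathbb R^2$, and let $b$ minimize $\tilde v+[a,\cdot]$ over $\mathbb R^2$. Then $\tilde v(b)<\infty$ and $\Gamma^*(b)>0$ a.e. The process $g=I(\Gamma^*(b))$ is a maximal element of $\widetilde{\mathcal A}(a)$, and*
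$$\langle g,\Gamma^*(b)\rangle=[a,b],\qquad\mathbb U(g)=\tilde v(b)+[a,b].$$

*Proof.* Since $\tilde v$ is finite somewhere, $\tilde v(b)<\infty$. The pair $(b,\Gamma^*(b))$ minimizes $F^a_\infty$, and $\mathbb V(\Gamma^*(b)/2)<\infty$ by Lemma 2.1(ii). Lemma 5.2 with $n=\infty$ gives $g\in\widetilde{\mathcal A}(a)$ and the two identities. As $g$ is finite a.e., $\Gamma^*(b)>0$ a.e. Finally, if $h\ge0$ and $g+h\in\widetilde{\mathcal A}(a)$, then (5.1) gives $\langle h,\Gamma^*(b)\rangle\le0$, so $h=0$. $\square$

The last lemma concerns only the market and the habit. It does not involve $U$.

**Lemma 5.4.** *Let $g$ be maximal in $\widetilde{\mathcal A}(x,z)$ and put $c=zw+Lg$. Then*
$$\pi(c+e)=x+\pi(e)\qquad\text{for all }e\in\mathbb L^0_+.$$

*Proof.* Subadditivity of $\pi$ gives "$\le$". For the reverse inequality we may assume $\pi(c+e)<\infty$. Let $X\ge\Pi(c)$, with $X_0=x$, be the process of Lemma 3.1.

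We first show that $X$ has no surplus before $T$, since a surplus could be consumed. Fix $t<T$. As $0<\Pi_t(w)<\infty$, we can define
$$\eta=\frac{X_t-\Pi_t(c)}{\Pi_t(w)}\ge0,\qquad h=\eta\,\tilde w\,\mathbf 1_{(t,T]}\in\mathbb L^0_+.$$
Pathwise, $Lh\le\eta L\tilde w=\eta w$. Conditioning on $\mathcal F_t$ gives, for every $\mathbb Q\in\mathcal M$,
$$\mathbb E^{\mathbb Q}\Big[\int_0^T(c+Lh)_s\,ds\Big]\le\mathbb E^{\mathbb Q}[\Pi_t(c)+\eta\Pi_t(w)]=\mathbb E^{\mathbb Q}[X_t]\le x.$$
So $g+h\in\widetilde{\mathcal A}(x,z)$. Maximality forces $\eta=0$, that is, $X_t=\Pi_t(c)$.

Now put $N=\Pi(c+e)-X$. By right continuity, almost surely
$$N_t=\Pi_t(c+e)-\Pi_t(c)\ge\int_0^te_s\,ds\ge0\qquad\text{for all }t<T.$$
Under each $\mathbb Q\in\mathcal M$, the process $N$ is a supermartingale minus a local martingale. Localization and Fatou's lemma therefore give, for $t<T$,
$$\mathbb E^{\mathbb Q}\Big[\int_0^te_s\,ds\Big]\le\mathbb E^{\mathbb Q}[N_t]\le\mathbb E^{\mathbb Q}[N_0]\le\pi(c+e)-x.$$
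Let $t\uparrow T$ and take the supremum over $\mathbb Q$. $\square$

*Proof of Theorem 4.2.* **(i)** By Lemma 2.1(ii), $\tilde v(b)<\infty$ implies $\tilde v(b/2)<\infty$. For $b\in\mathcal R$ we know that $\tilde v(2^kb)<\infty$ for large $k$. Hence $\tilde v$ is finite on $\mathcal R$.

A convex function that is finite on an open convex set, and has at most one subgradient at each point of it, is continuously differentiable there [15, Theorems 23.4, 25.1 and 25.5]. So let $b=(y,r)\in\mathcal R$ minimize both $\tilde v+[a_1,\cdot]$ and $\tilde v+[a_2,\cdot]$, where $a_i=(x_i,z_i)$ and $z_1\le z_2$. We must show that $a_1=a_2$.

By Lemma 5.3, the same process $g=I(\Gamma^*(b))$ is maximal in $\widetilde{\mathcal A}(a_1)$ and in $\widetilde{\mathcal A}(a_2)$, and $[a_1,b]=[a_2,b]$. This equality reads
$$x_2=x_1+(z_2-z_1)\,r/y.$$
On the other hand, Lemma 5.4 at $a_1$, with $e=(z_2-z_1)w$, gives
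$$x_2\ge\pi(z_2w+Lg)=x_1+(z_2-z_1)\,\bar p.$$
Since $r/y<\bar p$, we get $z_1=z_2$, and then $x_1=x_2$.

**(ii) and (iv)** Let $b$ attain the minimum in (5.5). By Lemma 5.3, $g^*(a)=I(\Gamma^*(b))$ is feasible and $\mathbb U(g^*(a))=\tilde u(a)$. Strict concavity of $U$ gives uniqueness. Since $0<\Gamma^*(b)<\infty$ a.e., we may redefine $\Gamma^*(b)$ to be $1$ on the exceptional optional null set. Then $I(\Gamma^*(b))$ is finite and strictly positive everywhere. Assertion (iv) follows from Proposition 3.1.

**(iii)** By (4.3), $b\in\partial\tilde u(a)$ if and only if $\tilde v(b)+[a,b]=\tilde u(a)$. Thus $\partial\tilde u(a)$ is the set of minimizers in (5.5), a nonempty subset of $\operatorname{cl}\mathcal R$. Lemma 5.3 and the preceding paragraph apply to each such $b$ and give (4.4).

If $\widetilde{\mathcal A}(a_\pm)$ contains some $h\neq0$, then (5.1) gives
$$[a_\pm,b]\ge\langle h,\Gamma^*(b)\rangle>0.$$
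For $a_-$ such an $h$ always exists. Otherwise $0$ would be maximal in $\widetilde{\mathcal A}(-\underline p,-1)$, and Lemma 5.4 with $c=-w$ and $e=w$ would give $0=-\underline p+\bar p$. Hence $r>\underline py$. For $a_+$, the existence of $h$ is condition (C). So (C) implies $b\in\mathcal R$.

Conversely, suppose that (C) fails, and let $a=(x,z)\in\mathcal H$ with $z>0$. By scaling, $0$ is maximal in $\widetilde{\mathcal A}(\bar pz,z)$. Lemma 5.4 gives $\pi(zw+e)=\bar pz+\pi(e)$ for all $e\in\mathbb L^0_+$. Therefore
$$\widetilde{\mathcal A}(x,z)=\widetilde{\mathcal A}(x-\bar pz,0),\qquad\tilde u(x,z)=\tilde u(x-\bar pz,0).\tag{5.7}$$
For $b\in\partial\tilde u(a)$, the supergradient inequality at $a'=a-za_+\in\mathcal H$ now gives $[a_+,b]\le0$. Hence $b\notin\mathcal R$. $\square$

### 5.3. The proof of Proposition 4.1

**(i)** Suppose that $w\le K$ and that (C) fails. Lemma 5.4 at $a_+$, with $g=0$ and $e=K-w$, gives
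$$KT=\bar p+(KT-\underline p).$$
This contradicts Assumption 4.1.

**(ii)** We construct a model in which the subsistence cost can, at every time before $T$, still come arbitrarily close to its upper bound. Take $T=1$, a constant stock price, $U(t,x)=\log x$ and $\alpha=0$.

Let $\xi_1,\xi_2,\dots$ be independent $\{0,1\}$-valued random variables with $\mathbb P[\xi_n=1]=2^{-n}$. Put $t_n=1-2^{-n}$, and let $\mathcal F_t$ be generated by the null sets and the $\xi_n$ with $t_n\le t$. This filtration satisfies the usual conditions. Write
$$J_n=\xi_1+\dots+\xi_n,\qquad J=\lim_nJ_n.$$
Then $J$ is finite a.s. and takes every nonnegative integer value with positive probability. Define
$$\theta_t=\sum_{n\ge1}\frac{\xi_n2^{-J_n}}{(t_{n+1}-t_n)(1-t)}\mathbf 1_{[t_n,t_{n+1})}(t),\qquad\delta_t=\frac{\theta_t}{1+\int_0^t\theta_s\,ds},$$
with $\theta_1=0$. Almost surely only finitely many terms are nonzero, so $\delta$ is a nonnegative optional process with a.s. bounded paths. We have $w_t=1+\int_0^t\theta_s\,ds$ and
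$$\mathcal E=1+\int_0^1(1-t)\theta_t\,dt=1+\sum_{n\ge1}\xi_n2^{-J_n}=2-2^{-J}.$$

The set $\mathcal M$ consists of all probabilities equivalent to $\mathbb P$. So $\pi(c)$ is the essential supremum of the random variable $\int_0^1c_t\,dt$, and $\underline p=1$, $\bar p=2$. Since $\tilde w=1$, Assumptions 3.1 and 4.1 hold. The logarithm satisfies (2.3) and (2.4). Finally, $\log g\le g-1$ and $g\le Lg$ give $\tilde u(1,0)\le0$. All the hypotheses of Theorem 4.2 are met.

Let $g\in\widetilde{\mathcal A}(2,1)$. Then $\mathcal E+\int_0^1g_s\,ds\le2$ a.s. For each $t<1$ it follows that
$$\int_0^tg_s\,ds\le2^{-J}\le2^{-\sum_{n:\,t_n>t}\xi_n}\qquad\text{a.s.}$$
The left side is $\mathcal F_t$-measurable. The right side is independent of $\mathcal F_t$ and is smaller than any given positive number with positive probability. So the left side vanishes a.s. Hence $g=0$, and (C) fails. $\square$

In this model, (5.7) and scaling give
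$$\tilde u(x,z)=\log(x-2z)+\tilde u(1,0),\qquad z\ge0,\ x>2z.$$
For $z>0$ the only supergradient is $(y,r)=(1,2)/(x-2z)$. It lies on the boundary of $\mathcal R=\{(y,r):y<r<2y\}$.
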